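# The best of both worlds under arbitrary feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck and Slivkins (2012) showed that one bandit algorithm can have polylogarithmic regret on i.i.d. rewards and $\tilde O(\sqrt n)$ regret against an adversary. We ask when this is possible in general. For every decision problem whose instances form a $d$-dimensional convex set, we show that any instance-by-instance guarantee of a stochastic algorithm can be made adversarially robust at the cost of a factor $\mathrm{poly}(d,\log n)$. The feedback is arbitrary, and no gap or unique optimum is assumed. When rewards are observed, the factor is $\tilde O(d)$, which is tight. Without a bound on the dimension the statement is false: in some problems, robustness even to oblivious adversaries raises the stochastic regret from $O(\log n)$ to $\Omega(\sqrt n)$.

## 1 Introduction

Stochastic bandit algorithms exploit the instance they face, and adversarial ones survive any sequence of rewards. Bubeck and Slivkins (2012) combined the two for $K$ arms. They called the tension between these goals the attack–defense tradeoff, and asked whether it differs in kind from the tradeoff between exploration and exploitation. We study this question in the following framework.

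> **A problem of dimension $d$** has finite sets of actions and signals, and a compact convex set of *models* $\mathcal M\subset\mathbb R^d$ with nonempty interior. Action $a$ has mean reward $f_\nu(a)\in[0,1]$ and signal distribution $P_\nu(\cdot\mid a)$, both affine in $\nu\in\mathcal M$. The problem and the horizon $n\ge2$ are known.
>
> **In round $t$**, the adversary picks $\nu_t\in\mathcal M$ knowing the past. Simultaneously, the algorithm picks $a_t$. It observes only a signal $y_t\sim P_{\nu_t}(\cdot\mid a_t)$.
>
> **The regret** is $\mathrm{Reg}_n=\max_b\sum_{t\le n}\big(f_{\nu_t}(b)-f_{\nu_t}(a_t)\big)$.
>
> In the **stochastic model**, $\nu_t=\nu$ for all $t$. An **oblivious** adversary fixes all the $\nu_t$ in advance.

Examples include $K$-armed and linear bandits with binary rewards, and every finite partial monitoring game. We say that *rewards are observed* if some known function $g(a,y)\in[0,1]$ has mean $f_\nu(a)$ under every model.

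Let $\mathsf A$ be an algorithm designed for the stochastic model. Write $R(\nu)$ for its expected regret on instance $\nu$, and let $R^*=\sup_\nu R(\nu)$. The function $R$ may reflect gaps, variances, side observations or a prior belief. Our question is this:

> Can one keep the whole function $R(\cdot)$ while extending the worst-case guarantee to all adversaries?

In any fixed dimension one can, up to logarithmic factors.

**Theorem 1.** *Consider a problem of dimension $d$. Let $B>0$ and $\alpha\in[\frac12,1]$, and suppose the stochastic minimax regret at each horizon $t\le n$ is at most $Bt^\alpha$. Let $\mathsf A$ be any algorithm with $R^*\le Bn^\alpha$. There is an algorithm such that, with $L=O(d^{10}\log^4n)$:*

*(a) in the adversarial model, $\mathbb E[\mathrm{Reg}_n]\le L\,(1+Bn^\alpha)$;*

*(b) on every stochastic instance $\nu$, $\mathbb E[\mathrm{Reg}_n]\le L\,(1+R(\nu))$.*

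All the hypotheses concern i.i.d. data, and $L$ does not depend on the number of actions or signals.

With observed rewards the price is much lower. A *fallback* is an algorithm $\mathsf F$ that, given any horizon $t\le n$, has expected regret at most $R_{\mathsf F}\le n$ against every adversary.

**Theorem 2.** *Suppose rewards are observed. Any algorithm $\mathsf A$ and any fallback $\mathsf F$ can be combined, as black boxes, so that:*

*(a) in the adversarial model, $\mathbb E[\mathrm{Reg}_n]\le 2R_{\mathsf F}+O\big(dR^*\log^2n+\sqrt{dn\log n}\big)$;*

*(b) on every stochastic instance $\nu$, $\mathbb E[\mathrm{Reg}_n]\le O(d\log^2n)\,R(\nu)+O(1)$.*

Theorem 5 replaces $d$ by a local dimension, which equals $1$ for $K$-armed bandits and for feedback graphs. In general, however, the dependence on $d$ is necessary.

**Theorem 3.** *Let $2\le K\le n$ and $\bar R=\sqrt{n\log K}+K\log n$. There are two problems with observed rewards, each with a family of "quiet" instances. In both, one algorithm has regret $O(\bar R)$ against oblivious adversaries, and another has regret $O(\bar R)$ on all stochastic instances and $O(\log n)$ on the quiet ones. Nevertheless:*

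*(a) The first problem has dimension $4K$. Any algorithm with expected regret below $n/4$ against all adversaries has expected regret at least $K/28$ on some quiet instance.*

*(b) In the second problem, the same conclusion holds even if only oblivious adversaries are allowed. Each of its quiet instances has a unique optimal action and gap $1/2$.*

**Discussion.** An algorithm with both guarantees is, in particular, a stochastic algorithm with both guarantees. Theorem 1 is the converse, up to the factor $L$. Thus in fixed dimension the attack–defense tradeoff is the one that already exists among i.i.d. instances.

In high dimension it is a different tradeoff. Theorem 3(a) shows that the factor $d$ in Theorem 2(b) is optimal up to logarithms. Theorem 3(b), with $K=\lceil\sqrt n\rceil$, gives a problem where a robust algorithm gains at most logarithmic factors from the easy instances.

Our algorithms are not computationally efficient in general. We have not optimized the exponent of $d$ in Theorem 1, and we do not treat regimes between the two models, such as bounded corruption.

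**Related work.** For $K$ arms, Seldin and Slivkins (2014), Auer and Chiang (2016), and Wei and Luo (2018) developed the result of Bubeck and Slivkins further. Zimmert and Seldin (2021) obtained the optimal orders for pseudo-regret. Extensions include feedback graphs (Rouyer et al., 2022) and finite partial monitoring (Tsuchiya et al., 2023).

Two papers are closest to ours. Lee et al. (2021) attain the instance-optimal constant for linear bandits up to a logarithmic factor, using a method specific to that model. Dann et al. (2023) give a general reduction that starts from an *adversarial* algorithm stable under importance weighting. It yields bounds in terms of the minimal gap when the optimal action is unique. We start from an arbitrary *stochastic* algorithm and preserve whatever it achieves.

On the negative side, Auer and Chiang (2016) show that bounding the expected regret against adaptive adversaries costs an extra logarithmic factor. We know of no earlier polynomial separation for cumulative regret in which the corresponding stochastic guarantees are compatible with each other.

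Worst-case stochastic and adversarial regret have been compared through the information ratio (Lattimore, 2022) and the decision-estimation coefficient (Foster et al., 2022). Section 4.5 belongs to this line of work.

**High-level ideas.** Like the SAO algorithm of Bubeck and Slivkins, we re-sample actions, check consistency conditions, and switch to a fallback if a check fails. The difficulty is deciding what to re-sample in an arbitrary problem. We let $\mathsf A$ decide.

By convexity, the time average of an adversary's models is itself a stochastic instance. Since $\mathsf A$ does well on that instance, its actions carry enough information to detect it whenever it is dangerous. We spread those actions randomly over time and estimate the time average with linear statistics, which remain valid against adaptive adversaries.

With hidden rewards, we cannot safely run $\mathsf A$ at all. We simulate it at the center of the current confidence region, and stop once the likelihood ratios across that region may have become small. The simulated actions are then safe for every model in the region. Either there are many of them, or they halve the region's volume.

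## 2 Preliminaries

Let $f^*_\nu=\max_af_\nu(a)$ and $\Delta_\nu(a)=f^*_\nu-f_\nu(a)$. A *design* $D$ is a nonnegative measure on the actions, with total mass $|D|$. We extend $f_\nu$ and $\Delta_\nu$ linearly to designs.

Let $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, and put
$$H_D^2(\mu,\nu)=\sum_aD(a)\,H^2\big(P_\mu(\cdot\mid a),P_\nu(\cdot\mid a)\big).$$
Then $H_D$ is a pseudometric and $H_D^2$ is convex. We also use that $\mathrm{TV}\le H$, that $H^2\le2\,\mathrm{TV}$, and that $H^2$ is subadditive over product distributions.

Give $\mathbb R^d$ the norm with unit ball $\mathcal M-\mathcal M$. Every affine map from $\mathcal M$ to $[0,1]$ is 1-Lipschitz in this norm. Fix an $n^{-2}$-net of $\mathcal M$, contained in $\mathcal M$, with at most $(3n^2)^d$ points.

A *window* is a stretch of rounds between two stopping times. It comes with a distribution $p$ and a rate $q$, both known when it begins. The algorithm *marks* some of its rounds before seeing their signals. Given the past, a round is marked and has action $a$ with probability exactly $q\,p(a)$.

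**Lemma 4.** *Let $\delta\in(0,1)$ and $\Lambda=2d\log(3n^2)+\log(1/\delta)$. After each number $s\le n$ of rounds of a window, the algorithm can compute a closed set $\mathcal C_s\subset\mathcal M$ such that:*

*(a) with probability at least $1-\delta$, for all $s$, the set $\mathcal C_s$ contains the average of the window's first $s$ models;*

*(b) always, $qs\,H_p^2(\mu,\mu')\le25\Lambda$ for all $\mu,\mu'\in\mathcal C_s$;*

*(c) every point of $\mathcal C_s$ is within $n^{-2}$ of a net point in $\mathcal C_s$.*

The proof is in Appendix A.

## 3 A simplified algorithm for observed rewards

We prove Theorem 2 for the larger class of *factored* problems. Here $\mathcal M=\mathcal M^1\times\dots\times\mathcal M^r$, where $\mathcal M^i$ has dimension $d_i\ge1$. The signal has $r$ independent components, and the law of component $i$ is affine in $\nu^i$. The mean $f_\nu(b)$ is affine in $\nu$ and depends only on the factors in a set $S_b$. In this section, $d$ denotes the *local dimension* $\max_b\sum_{i\in S_b}d_i$.

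Taking $r=1$ recovers the framework of Section 1. Independent Bernoulli arms have $d=1$, both under bandit feedback and under any feedback graph with self-loops.

**Theorem 5.** *Consider a factored problem with observed rewards. With $k=\Theta(d\log(rn))$, the algorithm below has expected regret at most:*

*(a) $2R_{\mathsf F}+O(kR^*\log n+\sqrt{kn})$ in the adversarial model;*

*(b) $O(k\log n)R(\nu)+O(1)$ on every stochastic instance $\nu$.*

### 3.1 The algorithm

For a large absolute constant $C$, set
$$k=\lceil Cd\log(rn)\rceil,\qquad T_j=8k2^j,\qquad\theta=R_{\mathsf F}+C\big(kR^*\log n+\sqrt{kn}\big).$$
Epoch $j\ge0$ is $(T_j,T_{j+1}]$. Window $j$ consists of epochs $j$ and $j+1$.

**(Learning)** Keep $k$ independent copies of $\mathsf A$. Each unmarked round is given to the next copy in cyclic order.

**(Re-sampling)** At time $T_j$, let $p_j$ be the empirical distribution of the first $2^j$ actions of all copies. If some copy has made fewer than $2^j$ steps, switch to $\mathsf F$. Each round of window $j$ receives mark $j$ with probability $1/4$, and its action is then drawn from $p_j$. Different marks are mutually exclusive.

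**(Checking)** Apply Lemma 4 to each factor in each window, with $\delta=1/(rn^2)$. Let $\mathcal C_j(t)$ be the product of the resulting sets for window $j$ at time $t$. For $t$ in epoch $j\ge1$, split $(T_0,t]$ into epochs $0,\dots,j-2$ and the final piece $(T_{j-1},t]$. Define
$$U_t=T_0+\sum_{\text{pieces }(T_i,t']}(t'-T_i)\max_{\mu\in\mathcal C_i(t')}f^*_\mu,$$
where a maximum over the empty set is $1$. Switch to $\mathsf F$ as soon as
$$U_t-\sum_{s\le t}g(a_s,y_s)>\theta.\tag{1}$$

The windows overlap so that a confidence set is used only after it has a full epoch of data.

### 3.2 Concentration inequalities

Lemma 4, the maximal Azuma–Hoeffding inequality and Hoeffding's inequality show that, with probability $1-O(1/n)$:

- every confidence set contains its average model;
- all partial sums of $g(a_s,y_s)-f_{\nu_s}(a_s)$ are at most $\sqrt{n\log n}$ in absolute value;
- for every $j$ with $T_j\le n$, each copy has made $2^j$ steps by time $T_j$.

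Call this the *good event*. The next claim says that $\mathsf A$ must gather information about any model with a higher optimum.

**Claim 6.** *Let $\tau\le n$ and $\varepsilon_\tau=(16R^*+4\sqrt\tau)/\tau$. Suppose $f^*_{\nu'}>f^*_\nu+\varepsilon_\tau$. Run $\mathsf A$ for $\tau$ rounds on $\nu$, and let $D$ count its actions. Then $H_D^2(\nu,\nu')>1/16$ with probability at least $1/2$.*

*Proof.* Let $E$ be the event that the total observed reward is at most $\tau f^*_\nu+2\sqrt\tau$. The cumulative reward noise has variance at most $\tau/4$, so $\mathbb P_\nu(E)\ge15/16$ by Chebyshev's inequality. Under $\nu'$, the event $E$ requires regret above $16R^*$ or noise below $-2\sqrt\tau$. Hence $\mathbb P_{\nu'}(E)\le1/8$.

Halt the run just before any step that would take the accumulated $H^2$ above $1/16$. A step that adds $h$ has Hellinger affinity $1-h/2$. By backward induction, the two laws of the halted transcript have affinity at least $1-1/32$. Their total variation distance is therefore at most $1/4$.

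Let $F=\{H_D^2(\nu,\nu')\le1/16\}$. The halted transcript determines whether $E\cap F$ occurs. So $\mathbb P_\nu(F)\le\frac1{16}+\frac18+\frac14<\frac12$. ∎

### 3.3 Analysis: adversarial model

On each piece, the best action earns the length of the piece times $f^*$ of the average model. On the good event, therefore, $U_t\ge\max_b\sum_{s\le t}f_{\nu_s}(b)$. By (1), the regret up to the switch, or up to time $n$ if there is none, is at most $\max(\theta,\min(T_1,n))+\sqrt{n\log n}+1$. The fallback adds at most $R_{\mathsf F}$ in expectation. This proves Theorem 5(a).

### 3.4 Analysis: stochastic model

Draw $k$ complete independent runs of $\mathsf A$ on $\nu$ in advance. Consider the algorithm with switching disabled, with $p_j$ read from these runs, and let $Z$ be its regret. Since $\mathbb E\Delta_\nu(p_j)\le R(\nu)/2^j$,
$$\mathbb EZ\le kR(\nu)+\sum_{j:T_j<n}\frac{3T_j}{4}\cdot\frac{R(\nu)}{2^j}=O(k\log n)R(\nu).\tag{2}$$
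It remains to bound the cost of a false alarm. We may assume $k\le n$, since otherwise no check is ever made.

Call $\nu'$ a *neighbor* if it is obtained from $\nu$ by replacing factors of total dimension at most $d$ with net points. There are at most $((r+1)3n^2)^d$ neighbors. Fix $j$ and a neighbor with $f^*_{\nu'}>f^*_\nu+\varepsilon_{2^j}$. By Claim 6 and Hoeffding's inequality, with probability at least $1-e^{-k/8}$, a quarter of the copies satisfy the conclusion of the claim. In that case
$$k2^jH^2_{p_j}(\nu,\nu')>k/64.\tag{3}$$
For large $C$, with probability $1-O(1/n)$, inequality (3) holds for all such $j$ and $\nu'$. Assume this and the good event.

Let $\mu\in\mathcal C_j(t)$ with $t\ge T_{j+1}$, and let $b$ be optimal for $\mu$. For each $i\in S_b$, replace $\nu^i$ by the net point that Lemma 4(c) provides near $\mu^i$. This gives a neighbor $\nu'$ with $f^*_{\nu'}\ge f^*_\mu-1/n$. Since $qs\ge T_j/4=2k2^j$, Lemma 4(b) and subadditivity give
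$$2k2^jH^2_{p_j}(\nu,\nu')\le25\sum_{i\in S_b}\big(2d_i\log(3n^2)+\log(rn^2)\big)\le k/32.$$
So (3) fails for $\nu'$, which forces $f^*_\mu\le f^*_\nu+\varepsilon_{2^j}+1/n$. Summing over the pieces,
$$U_t-tf^*_\nu\le T_0+1+\sum_{j:T_j<n}3T_j\varepsilon_{2^j}=O\big(kR^*\log n+\sqrt{kn}\big).$$
The implied constant does not depend on $C$. Hence the left side of (1) is at most $\theta/2+Z$.

By Markov's inequality, a switch has probability at most $2\mathbb EZ/\theta+O(1/n)$. It costs at most $R_{\mathsf F}\le\min(\theta,n)$ in expectation. The expected regret is thus at most $3\mathbb EZ+O(1)$, and (2) proves Theorem 5(b).

## 4 The algorithm for the general case

We return to the framework of Section 1, where rewards may be hidden.

**Theorem 7.** *For any algorithm $\mathsf A$ and fallback $\mathsf F$, the algorithm of Section 4.2 has expected regret at most $R_{\mathsf F}+L_0(1+R^*)$ in the adversarial model, and at most $L_0(1+R(\nu))$ on every stochastic instance $\nu$. Here $L_0=O(d^9\log^3n)$.*

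Section 4.5 constructs a fallback from the hypotheses of Theorem 1.

### 4.1 Safe designs

**Lemma 8.** *Let $V\subset\mathcal M$ be compact and convex, with positive volume. Suppose some algorithm has expected regret $R_\tau(\mu)$ in its first $\tau\ge1$ rounds on instance $\mu$. There is a design $W$ with $1\le|W|\le\tau$ such that:*

*(a) $\Delta_\mu(W)\le2R_\tau(\mu)$ for every $\mu\in V$;*

*(b) if $|W|<\tau/2$, then every measurable $V'\subset V$ on which $H_W^2\le1/(320d^6)$ has at most half the volume of $V$.*

*Proof.* By John's theorem, we may choose affine coordinates in which $V$ contains the Euclidean unit ball and lies in the concentric ball of radius $d$. The probability $P_\mu(y\mid a)$ is affine in $\mu$ and nonnegative on the unit ball. It can therefore be written as
$$P_\mu(y\mid a)=P_0(y\mid a)\big(1+\langle\mu,\xi(a,y)\rangle\big),\qquad|\xi(a,y)|\le1.$$
The vector $\xi(a,y)$ has mean zero under $P_0(\cdot\mid a)$.

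Run the algorithm on the model $0$. Let $\xi_t=\xi(a_t,y_t)$, $M_t=\sum_{s\le t}\xi_s$ and $Q_t=\sum_{s\le t}|\xi_s|^2$. Let $\sigma$ be the first $t$ at which
$$|M_t|>\frac1{4d},\qquad\text{or}\qquad Q_t>\frac1{4d^2},\qquad\text{or}\qquad t=\tau.$$
Define $W(a)=\mathbb E_0\,\#\{t\le\sigma:a_t=a\}$.

(a) Fix $\mu\in V$. On the event $\{t\le\sigma\}$, we have $|\langle\mu,\xi_s\rangle|\le1/2$ for all $s<t$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the likelihood ratio of the first $t-1$ signals satisfies
$$\prod_{s<t}(1+\langle\mu,\xi_s\rangle)\ge\exp\big(-d|M_{t-1}|-d^2Q_{t-1}\big)\ge e^{-1/2}>\tfrac12.$$
Hence $\mathbb P_0(t\le\sigma,\ a_t=a)\le2\,\mathbb P_\mu(a_t=a)$. Multiply by $\Delta_\mu(a)\ge0$, and sum over $a$ and $t\le\tau$.

(b) Let $\Sigma=\sum_{a,y}W(a)P_0(y\mid a)\,\xi(a,y)\xi(a,y)^\top$. By optional stopping, $\operatorname{tr}\Sigma=\mathbb E_0Q_\sigma=\mathbb E_0|M_\sigma|^2$. If $|W|=\mathbb E_0\sigma<\tau/2$, then Markov's inequality gives
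$$\tfrac12<\mathbb P_0(\sigma<\tau)\le(16d^2+4d^2)\operatorname{tr}\Sigma.$$
So $\Sigma$ has a unit eigenvector $e$ with eigenvalue at least $1/(40d^3)$.

For $\mu,\mu'\in V$ we have $(\sqrt{P_\mu}+\sqrt{P_{\mu'}})^2\le8dP_0$ pointwise. Therefore
$$H_W^2(\mu,\mu')\ge\frac{(\mu-\mu')^\top\Sigma(\mu-\mu')}{8d}\ge\frac{\langle\mu-\mu',e\rangle^2}{320d^4}.$$
Thus $V'$ lies in a slab of width $1/d$ orthogonal to $e$.

The body $V$ has width at least $2$ along $e$. Taking cones over a section orthogonal to $e$ shows that each such section has area at most $d\operatorname{vol}(V)/2$. The slab therefore contains at most half of $V$. ∎

### 4.2 The algorithm

Take $\delta=n^{-2}$ in Lemma 4. Set $\rho=\sqrt{50\Lambda}$ and $m=320d^6(4\rho)^2=O(d^7\log n)$. Start with $V_0=\mathcal M$ and $D_0=0$. Phase $j=1,2,\dots$ has three steps.

**(Planning)** Let $\tau_j=\max(1,\lfloor|D_{j-1}|/m\rfloor)$. Apply Lemma 8 to $\mathsf A$, $V_{j-1}$ and $\tau_j$ to obtain $W_j$. Put
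$$D_j=D_{j-1}+mW_j,\qquad p_j=D_j/|D_j|.$$

**(Playing)** Draw actions from $p_j$ for $n_j=\lceil|D_j|\rceil$ rounds.

Window $j$ consists of phases $j$ and $j+1$, with distribution $p_j$ and rate $1/2$. The required marks can be generated by thinning, because $|D_{j+1}|\le2|D_j|$ implies $p_{j+1}\ge p_j/2$. Let $\mathcal C_j(t)$ be this window's confidence set at time $t$.

**(Shrinking)** At the end of the phase, pick $\hat\nu_j$ in the current set $\mathcal C_j(t)$, and let
$$V_j=V_{j-1}\cap\{\mu:H_{D_j}(\mu,\hat\nu_j)\le2\rho\}.$$

At that time, and after each round of phase $j+1$, check the consistency conditions
$$\emptyset\ne\mathcal C_j(t)\subset V_j,\qquad\operatorname{vol}(V_j)\ge n^{-d}\operatorname{vol}(\mathcal M).\tag{4}$$
If a condition fails, or no $\hat\nu_j$ exists, switch to $\mathsf F$.

**Claim 9.** *At most $J=\lceil d\log_2n+\log_{5/4}n\rceil+2$ phases begin. In each of them,*
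$$\Delta_\mu(D_j)\le2mJ\,R(\mu)\qquad\text{for all }\mu\in V_{j-1}.\tag{5}$$

*Proof.* The set $V_j$ is compact and convex. On it, $H^2_{W_j}\le(4\rho)^2/m=1/(320d^6)$. By Lemma 8(b), each completed phase $j\ge2$ either halves the volume or has $m|W_j|\ge m\tau_j/2\ge|D_{j-1}|/4$.

While (4) holds, the first case occurs at most $d\log_2n$ times. A completed phase has $|D_j|\le n$, so the second occurs at most $\log_{5/4}n$ times. Since the sets $V_j$ are nested, summing Lemma 8(a) gives (5). ∎

### 4.3 Analysis in the adversarial model

With probability at least $1-1/n$, every confidence set contains its average model. Call this the good event. Let $p(s)$ be the distribution played in round $s$, and define
$$G_t=\max_b\sum_{s\le t}\big(f_{\nu_s}(b)-f_{\nu_s}(p(s))\big).$$

**Claim 10.** *On the good event, if all checks have passed through round $t$, then*
$$G_t\le O(mJ^2)\big(1+\max_IR(\bar\nu_I)\big).$$
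*Here $I$ ranges over subintervals of $[1,t]$, and $\bar\nu_I$ is the average model on $I$.*

*Proof.* Phase 1 lasts $\lceil m\rceil$ rounds, so we may assume that $t$ is round $s$ of phase $j+1$, with $j\ge1$. Let $\mu_i$ be the average model of phase $i\le j$. Let $\mu$ be the average over phase $j$ and these $s$ further rounds. By (4), $\mu_i\in V_i$ and $\mu\in V_j$.

Fix $b$. Each phase $i<j$ contributes at most $n_i\Delta_{\mu_i}(p_i)$. The last two phases together contribute exactly
$$(n_j+s)\big(f_\mu(b)-f_\mu(p_{j+1})\big)+n_j\big(f_{\mu_j}(p_{j+1})-f_{\mu_j}(p_j)\big).$$
This is at most $(n_j+s)\Delta_\mu(p_{j+1})+n_j\Delta_{\mu_j}(p_j)$. Since $n_i\le2|D_i|$ and $n_j+s\le4|D_{j+1}|$,
$$G_t\le2\sum_{i\le j}\Delta_{\mu_i}(D_i)+4\Delta_\mu(D_{j+1}).$$
Now apply (5). ∎

Let $\sigma$ be the round of the switch, or $n$ if there is none. The algorithm's reward does not depend on the comparator, so optional stopping gives $\mathbb E\,\mathrm{Reg}_\sigma=\mathbb EG_\sigma$. Apply Claim 10 at time $\sigma-1$. Round $\sigma$ and the failure of the good event add at most $2$, and the fallback adds at most $R_{\mathsf F}$. As $mJ^2=O(d^9\log^3n)$, this proves the adversarial bound in Theorem 7.

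### 4.4 Analysis in the stochastic model

We show that (4) always holds on the good event. Whenever $\mathcal C_j(t)$ is checked, it contains $\nu$. It also has $H_{D_j}$-diameter at most $\rho$, by Lemma 4(b). So for $\mu\in\mathcal C_j(t)$ and $i\le j$,
$$H_{D_i}(\mu,\hat\nu_i)\le H_{D_j}(\mu,\nu)+H_{D_i}(\nu,\hat\nu_i)\le2\rho.$$
Hence $\mathcal C_j(t)\subset V_j$.

Every $\mu\in(1-\frac1n)\nu+\frac1n\mathcal M$ satisfies $H^2_{D_j}(\mu,\nu)\le2|D_j|/n\le\rho^2$. The same inequality puts this set inside $V_j$, which gives the volume condition.

The algorithm therefore does not switch. All average models equal $\nu$, so Claim 10 completes the proof of Theorem 7.

### 4.5 Constructing the fallback

**Lemma 11.** *Under the hypotheses of Theorem 1, let $\Gamma=8mJ^2Bn^\alpha$. For every random model $\nu$ with finite support and mean $c$, there is a distribution $p$ with*
$$\mathbb E\,\Delta_\nu(p)\le\Gamma\big(1/n+\mathbb E\,H_p^2(\nu,c)\big).\tag{6}$$

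*Proof.* Run the planning and shrinking steps without data, always taking $\hat\nu_j=c$. In phase $j$, use in place of $\mathsf A$ an algorithm with worst-case stochastic regret at most $B\tau_j^\alpha$ at horizon $\tau_j$. Write $t_j=|D_j|$, and stop at the first $\ell$ with $t_\ell\ge n$.

As in Section 4.4, $V_j$ contains $(1-\frac1n)c+\frac1n\mathcal M$ for $j<\ell$. The proof of Claim 9 then gives $\ell\le J$. Put $\gamma=2mJBn^\alpha$. Since $\tau^\alpha\le n^\alpha\sqrt{\tau/n}$ for $\tau\le n$, that proof also gives
$$\Delta_\mu(p_j)\le r_j:=\frac{\gamma}{\sqrt{nt_j}}\qquad\text{for all }\mu\in V_{j-1}.\tag{7}$$

Fix a value of $\nu$ and let $x_j=H^2_{D_j}(\nu,c)$, which is nondecreasing in $j$. We claim that
$$\Delta_\nu(p_\ell)\le\frac\gamma n+3\sum_{j<\ell}r_jx_j.\tag{8}$$
If $x_j\le1$ for all $j<\ell$, then $\nu\in V_{\ell-1}$, and (7) suffices. Otherwise let $i$ be the first index with $x_i>1$. Then $\nu\in V_{i-1}$, so $\Delta_\nu(p_i)\le r_ix_i$.

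For $i\le j<\ell$, convexity of $H^2$ puts $\mu=c+(\nu-c)/x_j$ in $V_j$. By (7), the affine function $h(\cdot)=f_\cdot(p_j)-f_\cdot(p_{j+1})$ has $h(\mu)\le r_j$ and $h(c)\ge-r_j$. Hence
$$h(\nu)=x_jh(\mu)-(x_j-1)h(c)\le2r_jx_j.$$
Summing over $j$ proves (8).

Now average over $\nu$. If $r_j\mathbb Ex_j\le\gamma/n$ for all $j<\ell$, then $p_\ell$ satisfies (6). Otherwise let $j<\ell$ maximize $r_j\mathbb Ex_j$, and put $I=\mathbb EH^2_{p_j}(\nu,c)=\mathbb Ex_j/t_j$. Then
$$\gamma/n<r_j\mathbb Ex_j=\gamma\sqrt{t_j/n}\;I\le\gamma I.$$
The first inequality implies $r_j<\gamma I$. Since $\mathbb Ef_\nu=f_c$, inequalities (7) and (8) give
$$\mathbb E\Delta_\nu(p_j)\le\mathbb E\Delta_\nu(p_\ell)+r_j\le\gamma/n+(3J+1)\gamma I.$$
This proves (6), because $\Gamma=4J\gamma$. ∎

Appendix B shows, by a known argument, that (6) yields a fallback with $R_{\mathsf F}=O(\Gamma d\log n)+1$. Using it in Theorem 7 proves Theorem 1.

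## 5 Lower bounds

Both problems of Theorem 3 have three kinds of action:

- a *safe* action, with reward $1/2$ and no informative signal;
- $K$ *hidden* arms, with observed Bernoulli rewards whose means satisfy $\sum_j\beta_j\le1$;
- *probes*, with rewards at most $1/2$.

We use the following result of Bubeck, Cohen and Li (2018). For $K$-armed bandits with oblivious loss vectors in $[-1,1]^K$ of Euclidean norm $O(1)$, some algorithm has expected regret $O(\sqrt{n\log K}+K\log n)$.

The hidden rewards can be coupled so that at most one is nonzero in each round. Let $\mathsf S$ be that algorithm, run on the safe action and the hidden arms with negated rewards as losses. No probe beats the safe action, so $\mathsf S$ has regret $O(\bar R)$ against oblivious adversaries.

### 5.1 The factor $d$ is necessary

The probes form $K$ pairs $(i,0),(i,1)$. Playing $(i,e)$ reveals a bit $z_i$ and an alarm bit, and pays $\frac12\mathbf 1\{z_i=e\}$. A model specifies $\beta$ and, for each $i$, the joint law of these two bits. The alarm probabilities $\pi_i$ must satisfy
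$$\pi_i\le1/K,\qquad\sum_i\pi_i\ge\tfrac12\sum_j\beta_j.$$
This is a convex set of dimension $4K$. A quiet instance has $\beta=0$, no alarms, and deterministic bits $z\in\{0,1\}^K$.

**A stochastic algorithm.** Sample $\ell=\lceil8\log n\rceil$ pairs independently and uniformly, and read their bits. Then cycle through the probes that match these bits. Switch to $\mathsf S$ upon an alarm or a changed bit.

On a quiet instance the regret is at most $\ell/2$. If all $\beta_j\le1/2$, the algorithm collects the optimal reward $1/2$ in all but $\ell+1$ rounds before switching.

If some $\beta_j>1/2$, then $\sum_i\pi_i>1/4$, so at least $K/8$ pairs have $\pi_i\ge1/(8K)$. The sample includes such a pair with probability at least $1-1/n$. The switch then occurs within $O(K\ell)$ rounds in expectation. The regret is thus $O(\bar R)$ on every instance.

**The lower bound.** Suppose an algorithm has regret at most $\varepsilon K$ on each quiet instance, where $\varepsilon=1/28$. Draw $z$ uniformly. Each play of a hidden arm costs $1/2$, and each first visit to a pair costs $1/4$ in expectation. So in expectation the algorithm plays hidden arms at most $2\varepsilon K$ times and visits at most $4\varepsilon K$ pairs.

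The adversary draws $z$ and $j^*$ uniformly and sets $\beta_{j^*}=1$. While at most $K/2$ pairs have been visited, it sets $\pi_i=0$ on those pairs and $\pi_i=1/K$ on the rest. Afterwards it sets all $\pi_i=1/K$.

Couple this run with the quiet one. The two agree until one of the following happens:

- arm $j^*$ is played, which has probability at most $2\varepsilon$;
- a first visit raises an alarm, which has probability at most $4\varepsilon$;
- more than $K/2$ pairs are visited, which has probability at most $8\varepsilon$.

With probability at least $1-14\varepsilon=1/2$, the algorithm never plays $j^*$, and its regret is at least $n/2$. Its regret is never negative, because $j^*$ always pays $1$. This proves Theorem 3(a).

### 5.2 Oblivious adversaries

Here the adversary exploits the order of the rounds. Let $\mathbb F$ be a finite field of size $Q\ge8n^2$. There is one probe for each $v\in\mathbb F$, and probes pay $0$. For each symmetric matrix $S\in\mathbb F^{2n\times2n}$ we define several models. In all of them, a probe reveals a fresh uniform vector $x\in\mathbb F^{2n}$, the vector $Sx$, a *key* in $\mathbb F$, and an alarm bit.

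- In the *quiet* model $\nu_S$, we have $\beta=0$, the key is fresh and uniform, and there is no alarm.
- In the *loud* model $\nu_{S,u,j}$, for $u\le n$ and $j\le K$, we have $\beta_j=1$, and the key is $S_{uu}$. Probe $v$ raises the alarm exactly when $v\in\{S_{ii}:u\le i\le n\}$.

Let $\mathcal M$ be the simplex of mixtures of these models. The pairs $(x,Sx)$ are the shares in Blom's (1984) key distribution scheme. They let one test whether two rounds use the same $S$ without revealing the keys.

**A stochastic algorithm.** Perform $\lceil16\log n\rceil$ trials. In each trial, play any probe and receive $x$, $w$ and a key. Then play the probe named by that key and receive $x'$, $w'$. The trial fails if the second probe raises the alarm or if $x'\cdot w\ne x\cdot w'$. If some trial fails, run $\mathsf S$. Otherwise play the safe action from then on.

On a quiet instance no trial fails, by the symmetry of $S$, so the regret is $O(\log n)$.

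Suppose the safe action is suboptimal. Then the loud models have total weight above $1/2$. With probability at least $1/8$, the two rounds of a trial draw loud models $\nu_{S,u,j}$ and $\nu_{S',u',j'}$ with $u'\le u$. If $S=S'$, the alarm is raised. If $S\ne S'$, then $x'^\top(S-S')x\ne0$ with probability at least $(1-1/Q)^2\ge1/2$.

Each trial thus fails with probability at least $1/16$, and all trials pass with probability at most $1/n$. The regret is $O(\bar R)$ on every instance.

**The lower bound.** Suppose an algorithm has regret at most $K/8$ on each quiet instance. Draw $S$ and $j^*$ uniformly. We compare the instance $\nu_S$ with the oblivious sequence $\nu_t=\nu_{S,t,j^*}$.

Draw the vectors $x_1,\dots,x_n$ in advance. With probability at least $1-n/Q$, they form a basis together with the standard vectors $e_1,\dots,e_n$. In that basis, the entries of the bilinear form $S$ on and above the diagonal are independent and uniform. Hence $S_{11},\dots,S_{nn}$ are independent and uniform given all the pairs $(x_t,Sx_t)$. We may therefore couple the two runs to have the same vectors and keys.

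The runs then agree until an alarm is raised or $j^*$ is played. An alarm in round $t$ requires guessing one of the keys of rounds $t,\dots,n$, none of which has been seen. Over all rounds this has probability at most $n^2/Q$. The quiet run plays hidden arms at most $K/4$ times in expectation, so it plays $j^*$ with probability at most $1/4$.

Thus, with probability at least $1/2$, the algorithm never plays $j^*$ against the oblivious sequence. For some fixed $S$ and $j^*$, its expected regret is at least $n/4$. This proves Theorem 3(b).

## Appendix A. Concentration inequalities

We prove Lemma 4 with robust pairwise tests, following Le Cam (1973) and Birgé (1983). The statistic below is also used by Suresh (2021).

For net points $\mu,\mu'$, let $\psi_{\mu\mu'}=(P_\mu-P_{\mu'})/(P_\mu+P_{\mu'})$, with $0/0=0$. This is a function of $(a,y)$ with values in $[-1,1]$. Write $\langle\nu,h\rangle=\sum_{a,y}p(a)P_\nu(y\mid a)h(a,y)$, which is affine in $\nu$. Let $S_s(\psi)$ be the sum of $\psi(a_t,y_t)$ over the marked rounds among the first $s$. Let $\bar\nu_s$ be the average of the first $s$ models.

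Since $e^{-x/4}\le1-x/4+x^2/16$ for $|x|\le1$, the process
$$\exp\Big(\tfrac14\big(qs\langle\bar\nu_s,\psi-\psi^2/4\rangle-S_s(\psi)\big)\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, it stays below $e^\Lambda$ for all $s$ and all pairs.

Call a net point $\mu$ *plausible* at time $s$ if
$$qs\langle\mu,\psi-\psi^2/4\rangle-S_s(\psi)\le5\Lambda\qquad\text{for every }\psi=\psi_{\mu\mu'}.$$
Let $\mathcal C_s$ consist of the models within $n^{-2}$ of a plausible point. This gives (c). Replacing $\bar\nu_s$ by its nearest net point changes the left side by at most $2s/n^2\le\Lambda$, which gives (a).

For (b), let $\mu,\mu'$ be plausible and put $\psi=\psi_{\mu\mu'}=-\psi_{\mu'\mu}$. Then
$$X:=\langle\mu,\psi\rangle-\langle\mu',\psi\rangle=\langle\mu,\psi^2\rangle+\langle\mu',\psi^2\rangle\ge H_p^2(\mu,\mu').$$
Adding the two plausibility conditions gives $\frac34qsX\le10\Lambda$. Moving a model by $n^{-2}$ changes $\sqrt{qs}\,H_p$ by at most $\sqrt{2/n}\le1$. Since $\Lambda\ge4$, any two points of $\mathcal C_s$ satisfy $\sqrt{qs}\,H_p\le\sqrt{40\Lambda/3}+2\le5\sqrt\Lambda$. ∎

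## Appendix B. From inequality (6) to a fallback

This is the exploration-by-optimization argument of Lattimore and György (2021), in the form that Foster et al. (2022) give for adaptive adversaries. We include it to show that it does not need observed rewards.

Let $\Pi$ contain one optimal action for each net point. Restricting the comparator to $\Pi$ changes the regret by at most $1$. Fix a distribution $w$ on $\Pi$ with full support. For a distribution $p$ with full support and functions $\varphi_b(a,y)$, $b\in\Pi$, define
$$\Psi(p,\varphi;\nu,b)=f_\nu(b)-f_\nu(p)+8\Gamma\Big(\mathbb E_{a\sim p,\,y\sim P_\nu(\cdot\mid a)}\sum_{b'}w(b')e^{\varphi_{b'}-\varphi_b}-1\Big).$$

Take a prior on $(\nu,b)$. Let $\lambda$ be the law of $b$, let $\nu_b$ be the mean model given $b$, and let $c$ be the overall mean. Let $\lambda_{a,y}$ be the posterior of $b$. For each $(a,y)$, Cauchy–Schwarz gives
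$$\inf_\varphi\Big(\sum_bw(b)e^{\varphi_b}\Big)\Big(\sum_b\lambda_{a,y}(b)e^{-\varphi_b}\Big)=\Big(\sum_b\sqrt{w(b)\lambda_{a,y}(b)}\Big)^2\le1-\tfrac12H^2(w,\lambda_{a,y}).$$
By Bayes' rule, the triangle inequality and convexity,
$$\mathbb EH_p^2(\nu_b,c)=\mathbb EH^2(\lambda,\lambda_{a,y})\le4\,\mathbb EH^2(w,\lambda_{a,y}).$$
Apply (6) to the random model $\nu_b$, and approximate the resulting $p$ by distributions with full support. This gives $\inf_{p,\varphi}\mathbb E\Psi\le\Gamma/n$ for every prior.

The function $\mathbb E\Psi$ is continuous and convex in the variables $(p(a),\,p(a)\varphi_b(a,y))$. It is affine in $(\lambda(b),\lambda(b)\nu_b)_b$, which ranges over a compact convex set. By Sion's minimax theorem, some $(p,\varphi)$ has $\Psi\le2\Gamma/n$ for all $(\nu,b)$.

Start from the uniform distribution $w_1$. In round $t$, take such a pair $(p_t,\varphi)$ for $w_t$, play $p_t$, and set $w_{t+1}(b)\propto w_t(b)e^{\varphi_b(a_t,y_t)}$. Let $G_t(b)=\sum_{s\le t}(f_{\nu_s}(b)-f_{\nu_s}(p_s))$. The bound on $\Psi$ shows that
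$$\frac{w_1(b)}{w_{t+1}(b)}\exp\Big(\frac{G_t(b)-2\Gamma t/n}{8\Gamma}\Big)$$
is a supermartingale. Its first factor is at least $1/|\Pi|$. Summing over $b$ and applying Jensen's inequality gives, for every $t\le n$,
$$\mathbb E\max_{b\in\Pi}G_t(b)\le2\Gamma+16\Gamma\log|\Pi|=O(\Gamma d\log n).\qquad∎$$

## References

- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT, 1984.
- S. Bubeck, M. B. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
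- D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT, 2022.
- T. Lattimore and A. György. Mirror descent and the information ratio. COLT, 2021.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang and X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
- C. Rouyer, D. van der Hoeven, N. Cesa-Bianchi and Y. Seldin. A near-optimal best-of-both-worlds algorithm for online learning with feedback graphs. NeurIPS, 2022.
- Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. ICML, 2014.
- A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. AISTATS, 2021.
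- T. Tsuchiya, S. Ito and J. Honda. Best-of-both-worlds algorithms for partial monitoring. ALT, 2023.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
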